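\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of Converse Passivity for Payoff-Based Higher-Order Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payoff-based higher-order replicator dynamics (RD) scores each strategy by its accumulated payoff plus a linearly filtered payoff, and applies the softmax mapping to the scores. Abdelraouf, Gupta, and Shamma proved that if the filter is asymptotically stable and strictly proper but not passive, then for every number \(n\ge3\) of strategies some strictly contractive matrix game has an unstable interior Nash equilibrium. This paper gives a shorter proof of the full statement. The game is a cyclic game of rock--paper--scissors type with a congestion cost, and an unstable eigenvector of the linearization is written down and checked by substitution. No tangent-space basis, reduced model, or characteristic equation is needed. For the same class of filters, passive or not, the substitution also recovers their result that an interior equilibrium satisfying a positive-eigenvalue condition cannot be stabilized.
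\end{abstract}

\section{Introduction}\label{sec:introduction}

In a population game \cite{sandholm2010,hofbauer1998}, payoffs depend on how the agents are distributed over the strategies, and a learning rule moves that distribution according to the payoffs. The two together form a feedback loop. Contractive games \cite{hofbauer2009} have a passivity property, which makes it possible to deduce convergence in these games from a matching property of the learning rule \cite{fox2013}.

The rule considered here is payoff-based higher-order replicator dynamics (RD). Each payoff drives a copy of the linear time-invariant (LTI) system \(G(s)=1/s+g(s)\), and the softmax of the outputs is the population state. The payoff filter \(g(s)\) is asymptotically stable and strictly proper throughout. Local convergence to isolated interior equilibria of contractive games is established in \cite{abdelraouf2026convergence} for strictly passive \(g(s)\).

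Converse statements, in which stability against a whole class of environments forces passivity, have a long history in control \cite{colgate1988,khong2017}. For learning in games, Mabrok and Shamma \cite{mabrok2016} obtained one by allowing the game to have internal dynamics. Abdelraouf, Gupta, and Shamma \cite[Theorem~1]{abdelraouf2026limits} showed that for payoff-based higher-order RD with \(n\ge3\) strategies, a \emph{static} strictly contractive game is enough. Theirs is the only proof of this result known to us. It selects a point \(s_0\) in the open right-half plane with \(\operatorname{Re}\{G(s_0)\}<0\), builds a block matrix with eigenvalue \(1/G(s_0)\), and lifts it to a game through an orthonormal basis of the tangent space. It then projects the linearization onto that space, derives a determinantal equation in the frequency domain, and passes from a root of that equation back to a closed-loop eigenvalue.

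This paper makes two contributions. First, we prove that theorem directly in the original coordinates (Section~\ref{sec:necessity}). We keep the choice of \(s_0\), and the idea of matching \(1/G(s_0)\), from \cite{abdelraouf2026limits}. The simplification is to use a cyclic game, for which the vector of \(n\)th roots of unity is an eigenvector whatever the parameters. One substitution then replaces the lifting, the projection, and the determinant. Second, we note that this substitution also gives the stabilization limit of \cite[Theorem~2]{abdelraouf2026limits} (Section~\ref{sec:limit}). The separate result of \cite{abdelraouf2026limits} on exponential RD is not treated here.

The tools are classical. Roots of unity are the usual means of analyzing cyclically symmetric replicator equations \cite{hofbauer1998}, and identical LTI systems coupled through a matrix are commonly studied one eigenvalue at a time \cite{fax2004,hara2014}. The only theorem used without proof is Lyapunov's indirect method.

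\noindent\textbf{Notation:}
We write \(j\) for the imaginary unit, \(\mathbf 1_n\) for the all-ones vector, and \(\|\cdot\|\) for the Euclidean norm. The set \(\Delta_n\subset\mathbb R^n\) is the probability simplex, and \(\Pi:=I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top\) subtracts from a vector the mean of its entries. The softmax mapping is \(\sigma(z)_k=e^{z_k}/\sum_{\ell}e^{z_\ell}\). It is unchanged when a constant is added to all entries of \(z\), and \(\nabla\sigma(z)=\operatorname{diag}(x)-xx^\top\) with \(x=\sigma(z)\). In particular, \(\nabla\sigma(0)=\Pi/n\). Logarithms of vectors are taken entrywise.

\section{Preliminaries}

\paragraph{Passivity and instability}
An asymptotically stable scalar transfer function \(g(s)\) is called passive when \(\operatorname{Re}\{g(j\omega)\}\ge0\) at every real \(\omega\). We use Lyapunov's indirect method in the following form \cite[Theorem~4.7]{khalil2002}: an equilibrium of a continuously differentiable vector field is unstable if the Jacobian there has at least one eigenvalue with positive real part.

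\paragraph{Population games}
A game is a mapping \(\mathcal G:\Delta_n\to\mathbb R^n\) from population states to payoffs, and a matrix game is one of the form \(\mathcal G(x)=Fx\). A Nash equilibrium (NE) is a state \(x\) with \((y-x)^\top\mathcal G(x)\le0\) for all \(y\in\Delta_n\). An interior state is an NE exactly when all its payoffs are equal.

\begin{definition}[Strictly contractive games \cite{hofbauer2009}]
The game \(\mathcal G\) is strictly contractive if \((x-y)^\top(\mathcal G(x)-\mathcal G(y))<0\) for all distinct \(x,y\in\Delta_n\).
\end{definition}

\paragraph{Payoff-based higher-order RD}
Each strategy \(k=1,\ldots,n\) has an accumulated payoff \(r_k\in\mathbb R\), a filter state \(\xi_k\in\mathbb R^m\), and a score \(z_k\), which obey
\begin{equation}\label{eq:scores}
    \dot r_k=p_k,\quad
    \dot\xi_k=A_g\xi_k+B_gp_k,\quad
    z_k=r_k+C_g\xi_k .
\end{equation}
The loop is closed by
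\begin{equation}\label{eq:loop}
    x=\sigma(z),\qquad p=\mathcal G(x).
\end{equation}
This is the model of \cite{abdelraouf2026convergence,abdelraouf2026limits}, with the state listed strategy by strategy. The transfer function from \(p_k\) to \(z_k\) is
\[
    G(s)=\frac1s+g(s),\qquad g(s)=C_g(sI_m-A_g)^{-1}B_g .
\]

\begin{assumption}\label{ass:filter}
The matrices \(A_g,B_g,C_g\) are real, and \(A_g\) is Hurwitz.
\end{assumption}

\noindent The realization is also assumed minimal in \cite{abdelraouf2026limits}. We do not need this.

\section{Necessity of Passivity Through a Cyclic Game}\label{sec:necessity}

A payoff signal \(e^{s_0t}v\) is reproduced by \eqref{eq:scores} as a score signal \(G(s_0)e^{s_0t}v\). We choose the game so that, to first order, it turns this score back into the same payoff. The result is \cite[Theorem~1]{abdelraouf2026limits}.

\begin{theorem}\label{thm:main}
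Let Assumption~\ref{ass:filter} hold, let \(g(s)\) fail to be passive, and let \(n\ge3\). Then there is a strictly contractive matrix game \(\mathcal G(x)=Fx\), with \(x^*=\frac1n\mathbf 1_n\) as its only NE, for which the following holds. The state \((r,\xi)=(0,0)\) is an equilibrium of \eqref{eq:scores}--\eqref{eq:loop} corresponding to \(x^*\), the linearization there has an eigenvalue with positive real part, and this equilibrium is therefore unstable.
\end{theorem}

\begin{proof}
By nonpassivity and continuity, \(\operatorname{Re}\{g(j\omega)\}<0\) for some \(\omega\ne0\). Since \(1/(j\omega)\) is imaginary, \(\operatorname{Re}\{G(j\omega)\}<0\). Moving slightly to the right gives a point \(s_0\) with \(\operatorname{Re}(s_0)>0\) and \(\operatorname{Re}\{G(s_0)\}<0\). Let \(\theta=2\pi/n\). Since \(n\ge3\), we have \(\sin\theta\ne0\), so we can write
\[
    \frac{n}{G(s_0)}=-a+2jb\sin\theta,
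    \qquad a>0,\quad b\in\mathbb R .
\]

With indices taken modulo \(n\), define the real matrix \(F\) by
\begin{equation}\label{eq:game}
    (Fy)_k=-a(\Pi y)_k+b\,(y_{k+1}-y_{k-1}).
\end{equation}
Then \(Fx^*=0\), so \(x^*\) is an NE and \((r,\xi)=(0,0)\) is an equilibrium. The terms in \(b\) cancel in \(y^\top Fy\), leaving \(y^\top Fy=-a\|y\|^2\) whenever \(\mathbf 1_n^\top y=0\). Hence the game is strictly contractive. Also, any NE \(x\) satisfies \(0\ge(x^*-x)^\top Fx=a\|x-x^*\|^2\), and so equals \(x^*\).

Since \(F\nabla\sigma(0)=F\Pi/n=F/n\), the linearization is \eqref{eq:scores} with \(p=Fz/n\). Let \(v_k=e^{jk\theta}\). These entries sum to zero and satisfy \(v_{k+1}-v_{k-1}=(2j\sin\theta)v_k\), so \(Fv=nv/G(s_0)\). At the nonzero complex state
\begin{equation}\label{eq:mode}
    r_k=\frac{v_k}{s_0},\qquad
    \xi_k=(s_0I_m-A_g)^{-1}B_gv_k ,
\end{equation}
we have \(z=G(s_0)v\), hence \(p=v\), and hence
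\begin{equation}\label{eq:check}
    \dot r_k=v_k=s_0r_k,\qquad
    \dot\xi_k=A_g\xi_k+B_gv_k=s_0\xi_k .
\end{equation}
Thus \eqref{eq:mode} is an eigenvector with eigenvalue \(s_0\), and Lyapunov's indirect method gives instability.
\end{proof}

\begin{example}
Let \(g(s)=(1-4s)/(s+1)^2\), which is not passive because \(\operatorname{Re}\{g(j)\}=-2\). At \(s_0=1+j\), we find \(g(s_0)=-1\) and \(G(s_0)=-(1+j)/2\). For \(n=4\), this gives \(n/G(s_0)=-4+4j\). Thus \(a=4\), \(b=2\), and
\[
    F=\begin{bmatrix}
        -3&3&1&-1\\
        -1&-3&3&1\\
        1&-1&-3&3\\
        3&1&-1&-3
    \end{bmatrix},
    \qquad
    v=\begin{bmatrix}j\\-1\\-j\\1\end{bmatrix}.
\]
Indeed \(Fv=(-4+4j)v\), and \(1\pm j\) are eigenvalues of the linearized closed loop.
\end{example}

\begin{remark}\label{rem:game}
The first term of \eqref{eq:game} is a congestion cost, and the second is a zero-sum game of rock--paper--scissors type on a cycle of length \(n\). They set the real and imaginary parts of \(n/G(s_0)\), respectively. For \(n=3\), the game agrees with the one in \cite{abdelraouf2026limits} up to relabeling of strategies. For \(n=2\), the second term vanishes, and the theorem itself can fail \cite[Remark~1]{abdelraouf2026limits}.
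\end{remark}

\begin{remark}\label{rem:visible}
As in \cite{abdelraouf2026limits}, the proof establishes instability of the state \((r,\xi)\). We add that the instability also shows in the population state \(x\). Consider any continuously differentiable game with \(\mathbf 1_n^\top\mathcal G\equiv0\) and \(\mathcal G(x^*)=0\), such as \eqref{eq:game}, and let \(\sigma(r^*)=x^*\). Solutions exist for all \(t\ge0\) because \(p\) is bounded.

Suppose that \(x(t)\to x^*\), uniformly in \(t\ge0\), as the initial state tends to \((r^*,0)\). In the same uniform sense, \(p\to0\), and then \(\xi\to0\) because \(A_g\) is Hurwitz. Moreover, \(\Pi z=\Pi\log x\to\Pi r^*\), so \(\Pi r\to\Pi r^*\). Since \(\mathbf 1_n^\top r\) is constant in time, \(r\to r^*\), and \((r^*,0)\) is stable. Therefore, if \((r^*,0)\) is unstable, then \(x(t)\) leaves a fixed neighborhood of \(x^*\) from initial states arbitrarily close to \((r^*,0)\).
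\end{remark}

\section{The Stabilization Limit Through the Same Eigenvector}\label{sec:limit}

In Section~\ref{sec:necessity}, the game was fitted to \(s_0\). When the game is given, one can try instead to fit \(s_0\) to the game. This yields \cite[Theorem~2]{abdelraouf2026limits}, a relative of the strong-stabilization obstruction in \cite{toonsi2023}. The intermediate value argument below comes from \cite{abdelraouf2026limits}, where it is applied to a characteristic polynomial.

\begin{theorem}\label{thm:limit}
Let \(x^*\) be an interior NE of a continuously differentiable game \(\mathcal G\), and let \(Q^*=\operatorname{diag}(x^*)-x^*{x^*}^\top\). Assume that \(Q^*\nabla\mathcal G(x^*)\) has a real eigenvalue \(\lambda>0\). Then, for every filter satisfying Assumption~\ref{ass:filter}, \(x(t)\) leaves a fixed neighborhood of \(x^*\) from initial states arbitrarily close to \((\log x^*,0)\). In particular, no such filter makes \(x^*\) locally asymptotically stable.
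\end{theorem}

\begin{proof}
Adding one signal to all payoffs adds one signal to all scores, which leaves \(x(t)\) unchanged. We may therefore replace \(\mathcal G\) by \(\Pi\mathcal G\), and the hypothesis is preserved because \(Q^*\Pi=Q^*\). Now \(\mathbf 1_n^\top\mathcal G\equiv0\) and \(\mathcal G(x^*)=0\). Hence \((\log x^*,0)\) is an equilibrium, and its linearization is \eqref{eq:scores} with \(p=\nabla\mathcal G(x^*)Q^*z\).

Reversing a product of two square matrices preserves its eigenvalues, so \(\nabla\mathcal G(x^*)Q^*v=\lambda v\) for some \(v\ne0\). On \((0,\infty)\), the function \(G\) is real and continuous, with limit \(+\infty\) at \(0\) and limit \(0\) at \(\infty\). Thus \(G(s_0)=1/\lambda\) for some \(s_0>0\). At the state \eqref{eq:mode}, we again have \(z=G(s_0)v\) and \(p=v\), so \eqref{eq:check} shows that \(s_0\) is an eigenvalue. Lyapunov's indirect method and Remark~\ref{rem:visible} complete the proof.
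\end{proof}

\begin{remark}
In \cite{abdelraouf2026limits}, the eigenvalue condition is imposed on \((N^\top Q^*N)(N^\top\nabla\mathcal G(x^*)N)\), where \(N^\top N=I_{n-1}\) and \(NN^\top=\Pi\). This matrix equals \(N^\top Q^*\nabla\mathcal G(x^*)N\), whose nonzero eigenvalues are those of \(NN^\top Q^*\nabla\mathcal G(x^*)=Q^*\nabla\mathcal G(x^*)\). The two conditions are therefore equivalent. The reference state used there differs from \((\log x^*,0)\) by a shift common to all strategies, which has no effect on \(x(t)\).
\end{remark}

\section{Conclusion}

For \(n\ge3\), every asymptotically stable, strictly proper, nonpassive payoff filter makes the NE unstable in some member of the two-parameter family \eqref{eq:game} of strictly contractive cyclic games. The parameters are read off from one value of \(G(s)\), and the proof consists of checking the eigenvector \eqref{eq:mode}. The same formula shows that no asymptotically stable strictly proper filter stabilizes an interior NE at which \(Q^*\nabla\mathcal G(x^*)\) has a positive real eigenvalue. Both arguments are local, and they do not determine where trajectories go after leaving the equilibrium.

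\end{document}
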